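\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\usepackage{algorithmic,algorithm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\sd{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{On the Number of Training Samples for Optimal Data-Driven\\ Stochastic Gradient Descent for Nonlinear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
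Data-driven regularized stochastic gradient descent (SGD) adds to the data misfit of an ill-posed problem the misfit of a surrogate learned from $N$ training samples. We determine how accurate the method can be made and how many samples this takes. We assume a known noise level $\delta$, training samples drawn independently from the same unknown prior as the solution, and a nonlinearity condition that compares the forward operator with a known compact linear operator $K$. We construct surrogates for which the iteration, with constant parameters, approaches its final error bound at a linear rate from any initial guess and needs no early stopping. For a target accuracy $E$, let $m$ be the number of singular values of $K$ above a constant multiple of $\delta/E$. If some affine reconstruction for $K$, adapted to the prior, has accuracy $E$, then $O(m)$ samples give the error $O(E)$ with any fixed confidence. For each Gaussian prior this yields, up to a constant factor, the error of the best method that knows the prior. If the prior is only supported on an unknown convex set that permits accuracy $E$, then $e^{O(m)}$ samples suffice. When the nonlinearity condition holds on the whole space and the singular values decay polynomially, both sample sizes are optimal among all methods, up to the constants in $O(m)$. In that case we also obtain minimax rates in $(\delta,N)$ for Gaussian priors, which show by how much training data raise the H\"older source index.
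\end{abstract}

\section{Introduction}

We study a system of nonlinear ill-posed equations
\begin{equation}\label{eqn:nonlin}
F_i(x)=y_i^\dag,\quad i=1,\ldots,n,
\end{equation}
with $F_i:\cC\to Y$. Here $X$ and $Y$ are separable infinite-dimensional real Hilbert spaces, and $\cC\subset X$ is closed and convex. We equip $Y^n$ with the norm $\|y\|^2=\frac1n\sum_i\|y_i\|^2$, and write $F=(F_1,\ldots,F_n)$ and $y^\dag=F(x^\dag)$. The available data $y^\delta$ satisfy
\begin{equation}\label{eqn:noise}
\|y^\delta-y^\dag\|\le\delta
\end{equation}
with a known $\delta>0$. We are also given training pairs $(x^{(j)},F(x^{(j)}))$, $j=1,\ldots,N$. The operator $F$ need not be injective, and the goal is to recover the true solution $x^\dag$.

Aspri, Banert, \"Oktem and Scherzer \cite{ABOS} proposed to learn a surrogate $G=(G_1,\ldots,G_n)$ from such pairs and to add its misfit to the Landweber iteration \cite{HNS}. Zhou \cite{Zhou} introduced the stochastic version, which is Algorithm \ref{alg:dsgd}. We have inserted the projection $P_\cC$ onto $\cC$, which is void if $\cC=X$.

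\begin{algorithm}
\caption{Data-driven regularized SGD for problem \eqref{eqn:nonlin}.\label{alg:dsgd}}
\begin{algorithmic}[1]
\STATE Choose $x_1^\delta\in\cC$.
\FOR{$k=1,2,\ldots$}
\STATE Draw $i_k$ uniformly from $\{1,\ldots,n\}$, independently of everything else;
\STATE Set $x_{k+1}^\delta=P_\cC\big(x_k^\delta-\eta_k g_{i_k}(x_k^\delta)\big)$, where
\[
g_i(x)=F_i'(x)^*(F_i(x)-y_i^\delta)+\lambda_kG_i'(x)^*(G_i(x)-y_i^\delta).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The learned term is meant to improve accuracy, to prevent overfitting and to reduce the sensitivity to the initial guess. The analyses in \cite{ABOS,Zhou}, however, treat it as a perturbation that is switched off as $k$ grows. The rates in \cite{Zhou} are those of the standard SGD \cite{JZZ}, and they do not involve $N$. That paper closes by asking whether training data can provably yield a larger source index, and hence faster rates, and it suggests the initial guess as the means. The recent order-optimal results for stochastic iterations with \textit{a posteriori} stopping \cite{QJin,JPS} also take the prior information as given.

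There is a separate theory of learned regularization for linear problems. Alberti et al.\ \cite{ADLRS} identify the optimal Tikhonov regularizer for independent random noise, and learn it with excess risk $O(N^{-1/2})$ for sub-Gaussian priors. Their constants depend on the prior and on the noise covariance. Sparsity-promoting penalties are treated in \cite{ADHLRS}, and projections onto the span of the training data in \cite{AKS}. For worst-case noise, optimal linear denoisers for a Gaussian subspace model are found in \cite{KSH}, and learned spectral filters are studied in \cite{BKKLW}. Optimal affine recovery for a given prior set is the subject of \cite{CDDFMN}. As far as we know, none of these works determines the sample size at which the accuracy permitted by an unknown prior is reached under \eqref{eqn:noise}, even for linear $F$.

In this work we determine that sample size and attain it with Algorithm \ref{alg:dsgd}. Throughout, $F$ is comparable with a known compact linear operator $K$ (Assumption \ref{ass:F}), and $x^\dag$ and the training inputs are independent draws from an unknown prior. Let $m$ be the number of singular values of $K$ above a constant multiple of $\delta/E$, where $E$ is the target accuracy. Our contributions are as follows.
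\begin{itemize}
\item[(i)] We give a class of surrogates for which the iteration with constant $\eta_k$ and $\lambda_k$ is globally stable and needs no early stopping (Theorem \ref{thm:conv}).
\item[(ii)] With $O(m)$ samples and a fixed confidence, it matches the best affine reconstruction for $K$ up to a constant, for every prior with a second moment (Theorem \ref{thm:affine}). This covers all priors described by Hilbert norms. For each Gaussian prior, no method does better by more than a constant (Theorem \ref{thm:lower}(i)).
\item[(iii)] With $e^{O(m)}$ samples and a fixed confidence, it matches the optimal worst-case error of every convex set that carries the prior (Theorem \ref{thm:convex}(i)). This covers sparsity, total variation and positivity constraints.
\item[(iv)] If $\cC=X$ and the singular values decay polynomially, no method can reduce these sample sizes, except for the constants in $O(m)$ (Theorems \ref{thm:lower}(ii) and \ref{thm:convex}(ii)). Corollary \ref{cor:rate} gives the minimax rate in $(\delta,N)$ for Gaussian priors. It answers the question in \cite{Zhou}, with the surrogate in place of the initial guess.
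\end{itemize}
The linear sample size depends on combining the training data with the model. Proposition \ref{prop:noF} shows that for Gaussian priors, a method that knows $F$ only through $K$ and the pairs resolves, in the worst case, only about $\ln N$ modes.

The main results are stated in Section \ref{sec:main}. Section \ref{sec:conv} analyzes the iteration, Section \ref{sec:rate} the training, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:conc} concludes, and auxiliary estimates are collected in Appendix \ref{app}. We write $\aconv$ for the convex hull of a set and its negative, and $\Lip$ for the Lipschitz constant.

\section{Main results and discussions}\label{sec:main}

We begin with the conditions on the operator and on the data.

\begin{assumption}\label{ass:F}
The operators $F_i$ are G\^ateaux differentiable on a neighborhood of $\cC$, with $\|F_i'(x)\|\le L_F$ on $\cC$. There are a known compact linear operator $K:X\to Y^n$ and $\gamma\in(0,1]$ such that, for all $x,z\in\cC$ and $h\in X$,
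\begin{equation}\label{eqn:cone}
\|F'(x)h\|\le\|Kh\|\quad\mbox{and}\quad\langle F'(x)(x-z),F(x)-F(z)\rangle\ge\gamma\|K(x-z)\|^2.
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:data}
The solution $x^\dag$ and the training inputs $x^{(1)},\ldots,x^{(N)}$ are independent, with a common Borel law $\mu$ on $\cC$. The noise is subject only to \eqref{eqn:noise}, and it may depend on $x^\dag$ and on the training inputs.
\end{assumption}

By the mean value inequality, Assumption \ref{ass:F} implies
\begin{equation}\label{eqn:lip}
\|F(x)-F(z)\|\le\|K(x-z)\|,\quad x,z\in\cC.
\end{equation}
The assumption holds with $\cC=X$, $K=bA$ and $\gamma=(a/b)^2$ for $F=f\circ A$, where $A$ maps compactly into an $L^2$ space and $f\in C^1(\mathbb R)$ acts pointwise, with $f(0)=0$ and $0<a\le f'\le b$.

It also follows from the conditions of \cite{Zhou} on a small ball $\cC$. Indeed, the tangential cone condition with a constant less than one bounds the inner product in \eqref{eqn:cone} from below by $\frac12\|F'(x)(x-z)\|^2$. If moreover $F'(x)=R_xF'(x^\dag)$ with $\|R_x-I\|\le c<1$ and $F'(x^\dag)$ is compact, one may take $K=\frac{1+c}{1-c}F'(x_0)$ for any $x_0\in\cC$, and $\gamma=\frac12(\frac{1-c}{1+c})^4$.

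Let $K\varphi_j=\sigma_j\psi_j$ be the singular system of $K$, with $\sigma_1\ge\sigma_2\ge\cdots$ and $\sigma_j=0$ beyond the rank. Let $Q_m$ be the orthogonal projection onto the span of the $\psi_j$ with $j\le m$ and $\sigma_j>0$. Then $\|(I-Q_m)K\|=\sigma_{m+1}$. We set
\[
\sd(r)=\#\{j:\sigma_j>r\}.
\]

Next we describe the surrogates. A \emph{decoder} is a G\^ateaux differentiable Lipschitz map $\Phi:Y^n\to X$. Fix any linear isometry $W:X\to Y$. For $\theta>0$ with $\theta\Lip(\Phi)\le1$, let
\begin{equation}\label{eqn:G}
G_i(x)=F_i(x)+\theta W\big(x-\Phi(Kx)\big).
\end{equation}
Thus $G$ is close to $F$ where the autoencoder $x\mapsto\Phi(Kx)$ is accurate, and it is deliberately wrong elsewhere. Autoencoder residuals have been used as variational penalties, e.g., in \cite{NETT}. If the data space is finite-dimensional, one first enlarges it by a component in which $F$ and $y^\delta$ vanish. We call
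\begin{equation}\label{eqn:eps}
\varepsilon=\|x^\dag-\Phi(Kx^\dag)\|+\delta/\theta
\end{equation}
the \emph{error level}. It involves only the linear operator $K$. The first result shows that it controls the iteration for the nonlinear problem.

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption \ref{ass:F} hold, let $G$ be given by \eqref{eqn:G}, and set $L_G=L_F+\theta+\|K\|$. Let $\lambda_k=\lambda\in(0,\gamma/8]$ and $\eta_k=\eta>0$, with $\eta L_F^2\le\lambda/2$ and $\eta\lambda L_G^2\le1/24$. Then for all $x^\dag,x_1^\delta\in\cC$, all $y^\delta$ satisfying \eqref{eqn:noise} and all $k\geq0$,
\[
\E[\|x_{k+1}^\delta-x^\dag\|^2]\le\big(1-\tfrac14\eta\lambda\theta^2\big)^k\|x_1^\delta-x^\dag\|^2+4\lambda^{-2}\varepsilon^2,
\]
where the expectation is over the indices $i_1,\ldots,i_k$.
\end{theorem}

With $\lambda=\gamma/8$, the limiting root mean square error is at most $16\varepsilon/\gamma$, uniformly in the noise and the initial guess. For bounded $\theta$ and the largest admissible step size, it is reached up to a constant in $O(\theta^{-2}\ln(2+\|x_1^\delta-x^\dag\|/\varepsilon))$ steps, independently of $n$. So the upper bounds below are stated for $\varepsilon$.

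The first benchmark is the accuracy of the best affine reconstruction for $K$ at the noise level $t$:
\begin{equation}\label{eqn:bench}
\cE(\mu,t)^2=\inf_{b\in X,\ R\in\mathcal L(Y^n,X)}\Big\{\int\|x-b-RKx\|^2\,{\rm d}\mu(x)+t^2\|R\|^2\Big\},
\end{equation}
where $\|R\|$ is the operator norm. Note that $\cE(\mu,ct)\ge c\,\cE(\mu,t)$ for $0<c\le1$.

\begin{remark}
The benchmark covers every source condition in a Hilbert norm; cf.\ \cite{MM}. Let $x=x_0+Sw$ with $\E[\|w\|^2]\le1$ and any bounded operator $S$, and put $\omega=\sup\{\|Sv\|:\|v\|\le1,\ \|KSv\|\le t\}$. The map $(v,KSv/t)\mapsto Sv$ extends to an operator of norm at most $\omega$ on the product space. Its second block, divided by $t$, is an operator $R$ with $t\|R\|\le\omega$ and $\|(I-RK)S\|\le\omega$. Hence $\cE(\mu,t)\le\sqrt2\,\omega$. For $S=(K^*K)^\nu$ this is the classical order $t^{2\nu/(1+2\nu)}$.
\end{remark}

Given an integer $m\ge1$, we train $\Phi(y)=b+Ry$ by choosing a (measurably selected) minimizer of
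\begin{equation}\label{eqn:train}
\hat J=\min_{b,\ R=RQ_m}\Big\{\frac1N\sum_{j=1}^N\|x^{(j)}-b-RKx^{(j)}\|^2+\delta^2\|R\|^2\Big\},\quad\mbox{and we set}\quad\theta=\delta/\hat J^{1/2}.
\end{equation}
Projecting $b$ and $R$ onto the span of the training inputs does not increase the objective. So \eqref{eqn:train} is a coercive finite-dimensional convex program. We have $\theta\|R\|\le1$, and $G$ fits the training pairs with root mean square error at most $\delta$. If $\hat J=0$, all training inputs coincide. We then return their common value and put $\delta/\theta=0$ in \eqref{eqn:eps}.

\begin{theorem}[Affine decoders]\label{thm:affine}
Let Assumptions \ref{ass:F} and \ref{ass:data} hold with $\int\|x\|^2{\rm d}\mu<\infty$, and let $(\Phi,\theta)$ be given by \eqref{eqn:train}. Let $t\ge\delta$ satisfy $2\sigma_{m+1}\cE(\mu,t)\le t$.
\begin{itemize}
\item[\rm(i)] There is an event $\cA$, determined by $x^\dag$ and the training inputs, such that
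\[
\P(\cA)\ge1-\frac{2(m+1)}{N+1}\quad\mbox{and}\quad\E[\varepsilon^2\mathbf 1_\cA]^{\frac12}\le6\,\cE(\mu,t).
\]
\item[\rm(ii)] If $\mu$ is Gaussian and $N\ge2m+4$, then $\E[\varepsilon]\le7\,\cE(\mu,t)$.
\end{itemize}
\end{theorem}

The training does not use $t$, and $m$ can be a fixed fraction of $N$. If $\cE(\mu,\delta)\le E$, then $t=\delta$ is allowed as soon as $m\ge\sd(\delta/(2E))$. Apart from $E$, this threshold does not depend on the prior, which may be rough, heavy-tailed, or have components in the kernel of $K$. In contrast, under the assumptions of the rate theorem in \cite{Zhou}, the iteration never changes the kernel component of the initial guess.

For the lower bounds, a \emph{method} is a measurable, possibly randomized, map from the training pairs and $y^\delta$ to some $\hat x\in X$. It may use $F$, $K$ and $\delta$ freely. A noise is \emph{admissible} if it satisfies \eqref{eqn:noise} almost surely.

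\begin{theorem}[Lower bounds for Gaussian priors]\label{thm:lower}
Let Assumptions \ref{ass:F} and \ref{ass:data} hold with $\cC=X$.
\begin{itemize}
\item[\rm(i)] For every Gaussian $\mu$ there is an admissible noise such that every method, even one that knows $\mu$, has $\E[\|\hat x-x^\dag\|]\ge\cE(\mu,\delta)/13$.
\item[\rm(ii)] Let $N<m$, $\sigma_m>0$ and $\tau>0$. For every method there are a centered Gaussian $\mu$ and an admissible noise such that
\[
\cE(\mu,t)\le\sqrt2\min(\tau,t/\sigma_m)\ \mbox{ for all }t>0,\quad\mbox{and}\quad\E[\|\hat x-x^\dag\|]\ge\tfrac12\tau\sqrt{1-N/m}.
\]
\end{itemize}
\end{theorem}

Together, these theorems locate a threshold. Let $\mu$ be Gaussian with $E=\cE(\mu,\delta)>0$, and take $m=\lfloor N/2\rfloor-2$ and $\lambda=\gamma/8$. If
\[
N\ge2\,\sd\big(\delta/(2E)\big)+6,
\]
then the limiting mean error of Algorithm \ref{alg:dsgd} is at most $112E/\gamma$, while no method achieves less than $E/13$. If $N<\sd(\sqrt2\,\delta/E)$, then letting $\tau\to\infty$ shows that every method has unbounded error on the Gaussian priors with $\cE(\mu,\delta)\le E$. For $\sigma_j\asymp j^{-a}$ and large $E/\delta$, both thresholds are of order $(E/\delta)^{1/a}$.

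The next result expresses the gain in terms of source indices. For $0<\nu<s$, let $\mathcal G(\nu,s)$ consist of the laws $\mu$ of $x=(K^*K)^\nu w$, with $w$ centered Gaussian and $\E[\|w\|^2]\le1$, such that $\cE(\mu,t)\le t^{2s/(1+2s)}$ for all $t>0$. Here $\nu$ is the classical source index, and $s$ is the index available to someone who knows the prior.

\begin{corollary}[Minimax rates]\label{cor:rate}
Let Assumptions \ref{ass:F} and \ref{ass:data} hold with $\cC=X$, and let $\sigma_j\asymp j^{-a}$ for some $a>0$. For $\delta\in(0,1]$ and $N\ge6$,
\[
\inf_{\rm methods}\ \sup_{\mu\in\mathcal G(\nu,s)}\ \sup_{\rm noise}\ \E[\|\hat x-x^\dag\|]\asymp\min\Big(\delta^{\frac{2\nu}{1+2\nu}},\ \delta^{\frac{2s}{1+2s}}+N^{-2as}\Big),
\]
with constants independent of $\delta$ and $N$. Algorithm \ref{alg:dsgd} attains the second bound in the minimum with the decoder \eqref{eqn:train}, without knowing $\nu$ or $s$. It attains the first with a truncated singular value decomposition as the decoder.
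\end{corollary}

Thus training data do not improve the worst-case rate until $N$ is of order $\delta^{-\nu/(as(1+2\nu))}$. They raise the index all the way to $s$ once $N$ is of order $\delta^{-1/(a(1+2s))}$.

For priors such as $\ell^1$ balls, nonlinear reconstructions can be much better than affine ones. The second benchmark is therefore the modulus of continuity of a closed convex set $M$,
\[
\omega(t,M)=\sup\{\|x-z\|:x,z\in M,\ \|K(x-z)\|\le t\}.
\]
By \eqref{eqn:lip}, every reconstruction has worst-case error at least $\omega(\delta,M)/2$ on $M\subset\cC$, even if $M$ is known.

\begin{theorem}[Convex priors]\label{thm:convex}
Let Assumptions \ref{ass:F} and \ref{ass:data} hold.
\begin{itemize}
\item[\rm(i)] For integers $m,p\ge1$, let $D=\binom{m+p-1}{p}$ and $\kappa=(2D)^{1/(2p)}$, so that $\kappa^2\le6(1+m/p)$. One can construct $(\Phi,\theta)$ from $K,\delta,m,p$ and the training inputs with the following property. If $M$ is closed and convex with $\mu(M)=1$, and $t\ge\delta$ satisfies $\omega(t,M)<\infty$ and $2\sigma_{m+1}\omega(t,M)\le t$, then
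\[
\varepsilon\le10\,\kappa\,\omega(t,M)\quad\mbox{with probability at least }1-2D/N.
\]
For $p=m$ we have $\kappa\le2$ and $2D\le4^m$.
\item[\rm(ii)] There is an absolute constant $C_0$ such that the following holds. Let $\cC=X$, $E>0$ and $m=\sd(11\delta/E)$, and let the integer $1\le q\le N$ satisfy $C_0q\ln(2eN/q)\le m$. For every method there are a closed convex set $M$ with $\omega(\delta,M)\le E$, a prior on $M$ and an admissible noise such that
\[
\P\big(\|\hat x-x^\dag\|\ge\sqrt q\,E/11\big)\ge\tfrac14.
\]
\end{itemize}
\end{theorem}

For $\sigma_j\asymp j^{-a}$ and large $E/\delta$, order optimality over all convex priors therefore takes $\ln N\asymp(E/\delta)^{1/a}$, whereas $N\asymp(E/\delta)^{1/a}$ suffices for priors described by Hilbert norms. Between these extremes, a loss factor of order $\kappa$, with $2\le\kappa\le c\sqrt m$, is achieved with $\ln N=O(m\kappa^{-2}\ln\kappa)$ and requires $\ln N\ge cm\kappa^{-2}$.

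Finally, one may ask whether the iteration is needed at all, since the inverse of $F$ could be learned directly from the pairs. The last result shows the price of doing so. It is in the spirit of the data complexity bounds for operator learning in \cite{KLM}, but it applies to each individual Gaussian prior.

\begin{prop}\label{prop:noF}
Fix a compact $K$, a Gaussian $\mu$ and any inputs $x^{(1)},\ldots,x^{(N)}$. Let $l=\lceil\ln(100N)\rceil$, and suppose that the $l$th largest eigenvalue $\varrho_l$ of the covariance of $Kx$, $x\sim\mu$, is positive. Consider any method that knows $K$ and $\mu$, but depends on $F$ only through the training pairs and the exact data $y^\dag$. Then there is an $F$ satisfying Assumption \ref{ass:F} with $\cC=X$ and $\gamma=3/16$ for which
\[
\E[\|\hat x-x^\dag\|]\ge\tfrac1{800}\,\cE\big(\mu,\sqrt{l\varrho_l}\big).
\]
\end{prop}

If $\varrho_l$ decays polynomially, this error decays no faster than a power of $1/\ln N$, even without noise.

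\section{Convergence of the data-driven SGD}\label{sec:conv}

The proof of Theorem \ref{thm:conv} rests on two estimates for the stochastic gradient. They show that the learned term supplies the coercivity that $F$ lacks, however nonlinear the decoder is.

\begin{lemma}\label{lem:grad}
Under the assumptions of Theorem \ref{thm:conv}, let $x\in\cC$, $e=x-x^\dag$, $u=\|Ke\|$, $v=\theta\|e\|$ and $\Delta=\theta\varepsilon$. Then
\begin{align}
\frac1n\sum_{i=1}^n\langle g_i(x),e\rangle&\ge2\lambda u^2+\frac\lambda4v^2-\frac{\Delta^2}{4\lambda},\label{eqn:g1}\\
\frac\eta n\sum_{i=1}^n\|g_i(x)\|^2&\le3\lambda u^2+\frac\lambda4v^2+\frac{\Delta^2}{2\lambda}.\label{eqn:g2}
\end{align}
\end{lemma}
\begin{proof}
Let $w=\theta(We,\ldots,We)\in Y^n$, so that $\|w\|=v$. By \eqref{eqn:cone}, \eqref{eqn:lip} and $\theta\Lip(\Phi)\le1$,
\[
G'(x)e=w+a_1\quad\mbox{and}\quad G(x)-G(x^\dag)=w+a_2,\quad\mbox{with }\|a_1\|,\|a_2\|\le2u.
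\]
Since $\langle w,a_1+a_2\rangle\ge-\frac12v^2-\frac12\|a_1+a_2\|^2$, it follows that
\[
\langle G'(x)e,G(x)-G(x^\dag)\rangle\ge\tfrac12v^2-\tfrac12\big(\|a_1\|^2+\|a_2\|^2\big)\ge\tfrac12v^2-4u^2.
\]
By \eqref{eqn:eps}, both $\|F(x^\dag)-y^\delta\|$ and $\|G(x^\dag)-y^\delta\|$ are at most $\Delta$. Using \eqref{eqn:cone}, $\gamma\ge8\lambda$ and $\lambda\le\frac18$, we obtain
\begin{align*}
\frac1n\sum_i\langle g_i(x),e\rangle&=\langle F'(x)e,F(x)-y^\delta\rangle+\lambda\langle G'(x)e,G(x)-y^\delta\rangle\\
&\ge\gamma u^2-\Delta u+\lambda\big(\tfrac12v^2-4u^2\big)-\lambda\Delta(2u+v)\\
&\ge4\lambda u^2+\tfrac\lambda2v^2-\tfrac54\Delta u-\lambda\Delta v.
\end{align*}
Now $\frac54\Delta u\le2\lambda u^2+\frac{25}{128\lambda}\Delta^2$, $\lambda\Delta v\le\frac\lambda4v^2+\lambda\Delta^2$ and $\lambda\le\frac1{64\lambda}$ give \eqref{eqn:g1}.

Next, $\|G_i'(x)\|\le L_G$, $\|F(x)-y^\delta\|\le u+\Delta$ and $\|G(x)-y^\delta\|\le2u+v+\Delta$. The conditions on $\eta$ then yield
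\begin{align*}
\frac\eta n\sum_i\|g_i(x)\|^2&\le2\eta L_F^2(u+\Delta)^2+2\eta\lambda^2L_G^2(2u+v+\Delta)^2\\
&\le2\lambda(u^2+\Delta^2)+\tfrac\lambda4(4u^2+v^2+\Delta^2).
\end{align*}
Since $\frac94\lambda\le\frac1{2\lambda}$, this proves \eqref{eqn:g2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $e_k=x_k^\delta-x^\dag$. The projection $P_\cC$ is nonexpansive and fixes $x^\dag$. Expanding the square and applying Lemma \ref{lem:grad} gives
\[
\E[\|e_{k+1}\|^2\mid i_1,\ldots,i_{k-1}]\le\big(1-\tfrac14\eta\lambda\theta^2\big)\|e_k\|^2+\eta\lambda^{-1}\theta^2\varepsilon^2.
\]
The factor in parentheses lies in $(0,1)$, because $\theta\le L_G$. Summing the geometric series completes the proof.
\end{proof}

\section{Convergence rates}\label{sec:rate}

Both upper bounds start from the same fact: if a prior permits reconstruction with noise amplification $L$, then the modes with $\sigma_j\le1/(2L)$ are not needed. Related reductions to finitely many measurements appear in \cite{AS}. What remains is a prediction problem with $m$ covariates, which we treat by exchangeability.

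\subsection{Affine decoders}

Let $\cE_m(\mu,\delta)$ be defined as in \eqref{eqn:bench}, with the additional constraint $R=RQ_m$.

\begin{lemma}\label{lem:modes}
If $t\ge\delta$ and $2\sigma_{m+1}\cE(\mu,t)\le t$, then $\cE_m(\mu,\delta)\le2\,\cE(\mu,t)$.
\end{lemma}
\begin{proof}
Take a minimizing sequence $(b,R)$ for $\cE(\mu,t)$, and put $T=R(I-Q_m)K$. Along the sequence, $\limsup\|T\|\le\sigma_{m+1}\cE(\mu,t)/t\le\frac12$. Define $\tilde b=(I-T)^{-1}b$ and $\tilde R=(I-T)^{-1}RQ_m$. Then $\tilde R=\tilde RQ_m$ and
\[
x-\tilde b-\tilde RKx=(I-T)^{-1}(x-b-RKx).
\]
So the residual and the operator norm both grow by a factor of at most $(1-\|T\|)^{-1}$.
\end{proof}

Write $x^{(0)}=x^\dag$. Let $\Phi^+$ minimize
\begin{equation}\label{eqn:plus}
\sum_{j=0}^N\|x^{(j)}-\Phi(Kx^{(j)})\|^2+\Omega(\Phi),\quad\mbox{with }\Omega(\Phi)=N\delta^2\|R\|^2,
\end{equation}
over the same affine maps as in \eqref{eqn:train}. By strict convexity, the residuals $r_j=x^{(j)}-\Phi^+(Kx^{(j)})$ do not depend on the choice of the minimizer. Hence they are exchangeable.

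Let $\mathcal V\subset\mathbb R^{N+1}$ consist of the vectors $(\ell(Q_mKx^{(j)}))_{j=0}^N$, with $\ell$ real-valued and affine. Let $H$ be the orthogonal projection onto $\mathcal V$, and set $h=H_{00}$. The next lemma is a leave-one-out estimate of a type known from linear regression \cite{FW,GS}. Its bound depends neither on the dimension of the output nor on the penalty.

\begin{lemma}\label{lem:loo}
The decoder $\Phi$ from \eqref{eqn:train} satisfies $(1-h)\|x^\dag-\Phi(Kx^\dag)\|\le\|r_0\|$.
\end{lemma}
\begin{proof}
Put $d_j=\Phi(Kx^{(j)})-\Phi^+(Kx^{(j)})$. The map $\Phi$ minimizes \eqref{eqn:plus} with the term $j=0$ removed. Since $\Omega$ is convex, the optimality conditions on the segment between $\Phi^+$ and $\Phi$ give
\[
-2\sum_{j=0}^N\langle r_j,d_j\rangle+\Omega(\Phi)-\Omega(\Phi^+)\ge0\quad\mbox{and}\quad2\sum_{j=1}^N\langle r_j-d_j,d_j\rangle+\Omega(\Phi^+)-\Omega(\Phi)\ge0.
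\]
Adding them, we get $\sum_{j=1}^N\|d_j\|^2\le\|r_0\|\|d_0\|$. Every $v\in\mathcal V$ satisfies $v_0^2\le h\sum_{j=0}^Nv_j^2$. Applying this to the coordinates of $(d_j)_j$ in an orthonormal basis of $X$ yields
\[
\|d_0\|^2\le h\|d_0\|^2+h\|r_0\|\|d_0\|.
\]
Thus $(1-h)\|d_0\|\le h\|r_0\|$. The claim follows from $x^\dag-\Phi(Kx^\dag)=r_0-d_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Compare the minimizers in \eqref{eqn:train} and \eqref{eqn:plus} with an arbitrary fixed affine map with $R=RQ_m$, and take expectations. With exchangeability and Lemma \ref{lem:modes}, this gives
\[
\max\big(\E[\hat J],\ \E[\|r_0\|^2]\big)\le\cE_m(\mu,\delta)^2\le4\,\cE(\mu,t)^2.
\]
By Lemma \ref{lem:loo}, $\varepsilon\le\|r_0\|/(1-h)+\hat J^{1/2}$ whenever $h<1$. The diagonal entries of $H$ are exchangeable and sum to $\dim\mathcal V\le m+1$, so $\E[h]\le(m+1)/(N+1)$. Part (i) follows with $\cA=\{h\le\frac12\}$.

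For (ii), let $p\le m$ be the rank of the covariance of $Q_mKx$. Then $\mathcal V$ is spanned by $\mathbf 1=(1,\ldots,1)$ and a uniformly distributed $p$-dimensional subspace of the $N$-dimensional space $\mathbf 1^\perp$. Hence $1-h=\frac N{N+1}B$, where $B$ has the beta distribution with parameters $\frac{N-p}2$ and $\frac p2$, and $B=1$ if $p=0$. Since $N\ge2p+4$ and $N\ge6$,
\[
\E[B^{-2}]=\frac{(N-2)(N-4)}{(N-p-2)(N-p-4)}\le4,\quad\mbox{and so}\quad\E[(1-h)^{-2}]^{\frac12}\le\tfrac73.
\]
The Cauchy--Schwarz inequality gives $\E[\varepsilon]\le2(\frac73+1)\cE(\mu,t)\le7\,\cE(\mu,t)$.
\end{proof}

\subsection{Convex priors}

Here the decoder is fitted on a dilated convex hull of the training inputs. The use of Lipschitz extension to build stable decoders follows \cite{CDPW}.

\begin{proof}[Proof of Theorem \ref{thm:convex}(i)]
The bounds on $\kappa$ follow from $D\le(e(m+p)/p)^p$ and $\binom{2m-1}{m}\le2^{2m-1}$. Write $K_m=Q_mK$.

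\emph{Step 1: construction.} Define the compact convex set $\hat M$ and the number $\rho$ by
\[
\hat M=x^{(1)}+\kappa\aconv\{x^{(j)}-x^{(1)}:1\le j\le N\},\quad\rho=\sup\{\|h\|:h\in\hat M-\hat M,\ \|K_mh\|\le\delta\}.
\]
If $\rho=0$, then $\hat M$ is a single point. We return this point, regard $\Phi$ as constant and put $\delta/\theta=0$. Otherwise we set $\theta=\delta/\rho$. Since $\hat M-\hat M$ is convex and contains $0$,
\[
\|h\|\le\rho\max(1,\|K_mh\|/\delta)\quad\mbox{for all }h\in\hat M-\hat M.
\]
Choose a maximal finite subset of $\hat M$ whose images under $K_m$ are at mutual distance at least $\delta$. On these images the map $K_mz\mapsto z$ has Lipschitz constant at most $\rho/\delta$. By Kirszbraun's theorem, it extends with the same constant to a map $\Phi_0$ on the finite-dimensional range of $Q_m$. Convolve $\Phi_0$ with a smooth probability density supported in the ball of radius $\delta$, and compose with $Q_m$. The result $\Phi$ is a decoder with $\theta\Lip(\Phi)\le1$.

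For $x\in\hat M$ there is a chosen point $z$ with $\|K_m(x-z)\|<\delta$. Each of $\|x-z\|$, $\|z-\Phi_0(K_mx)\|$ and $\|\Phi_0(K_mx)-\Phi(Kx)\|$ is then at most $\rho$. Hence
\begin{equation}\label{eqn:hull}
\|x-\Phi(Kx)\|\le3\rho\quad\mbox{for all }x\in\hat M.
\end{equation}

\emph{Step 2: stability on the first $m$ modes.} Let $\omega=\omega(t,M)$ and $h\in2\kappa(M-M)$. Scaling $h$ into $M-M$ gives $\|h\|\le\omega\max(2\kappa,\|Kh\|/t)$. Moreover $\|Kh\|\le\|K_mh\|+\sigma_{m+1}\|h\|$ and $\omega\sigma_{m+1}/t\le\frac12$. Therefore $\|h\|\le\omega\max(2\kappa,2\|K_mh\|/t)$. As $\kappa\ge1$ and $t\ge\delta$, we obtain
\begin{equation}\label{eqn:stab}
h\in2\kappa(M-M)\ \mbox{ and }\ \|K_mh\|\le\delta\quad\Longrightarrow\quad\|h\|\le2\kappa\omega.
\end{equation}
Almost surely $\hat M-\hat M\subset2\kappa(M-M)$, so $\rho\le2\kappa\omega$.

\emph{Step 3: a new sample.} Given $x^{(1)}$, the $N$ vectors $K_m(x^{(j)}-x^{(1)})$ with $j\in\{0,2,\ldots,N\}$ are exchangeable, and they lie in a space of dimension at most $m$. By Lemma \ref{lem:alon}, with probability at least $1-2D/N$ there is an $x\in\hat M$ with $K_mx=K_mx^\dag$. Then $x-x^\dag\in(\kappa+1)(M-M)\subset2\kappa(M-M)$, and \eqref{eqn:stab} gives $\|x-x^\dag\|\le2\kappa\omega$. Since $\Phi(Kx)=\Phi(Kx^\dag)$, we conclude from \eqref{eqn:hull} that
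\[
\varepsilon\le2\kappa\omega+3\rho+\rho\le10\kappa\omega.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

Each proof below uses a symmetry of the experiment that preserves everything the method sees, but moves the solution. If it moves the solution by $2\zeta$, then the two errors add up to at least $2\|\zeta\|$. We condition on any internal randomness of the method.

\subsection{Gaussian priors}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Apply Lemma \ref{lem:dual} with $t=\delta/4$ to write $x^\dag=\bar x+\zeta$, independently of the training inputs. The event $\cA=\{\|K\zeta\|\le\delta\}$ has probability at least $\frac{15}{16}$. Let $y^\delta=F(\bar x)$ on $\cA$ and $y^\delta=y^\dag$ otherwise. This noise is admissible by \eqref{eqn:lip}.

The reflection $\zeta\mapsto-\zeta$ preserves the joint law, the event $\cA$, and the data on $\cA$. By Lemma \ref{lem:gauss},
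\[
\E[\|\hat x-x^\dag\|]\ge\E[\|\zeta\|\mathbf 1_\cA]\ge\big(3^{-\frac12}-\tfrac14\big)\cE(\mu,\delta/4)\ge\cE(\mu,\delta)/13.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Since $K$ is compact, there are orthonormal vectors $\chi_1,\ldots,\chi_m$, orthogonal to $\varphi_1,\ldots,\varphi_m$, such that
\begin{equation}\label{eqn:hidden}
\|Kh\|\le\frac{\delta}{15\tau}\|h\|\quad\mbox{on their span}.
\end{equation}
For an orthogonal $m\times m$ matrix $U$, let $\mu_U$ be the law of
\begin{equation}\label{eqn:muU}
x=\frac\tau{\sqrt m}\sum_{i=1}^m\big(g_i\varphi_i+(Ug)_i\chi_i\big),\quad g\sim\mathcal N(0,I_m).
\end{equation}
Taking $R=0$ shows that $\cE(\mu_U,t)\le\sqrt2\,\tau$. Alternatively, define $R=RQ_m$ by $R\psi_i=\sigma_i^{-1}(\varphi_i+\sum_lU_{li}\chi_l)$. Since $Q_mK\chi_l=0$, we have $RKx=x$ and $\|R\|=\sqrt2/\sigma_m$. Hence also $\cE(\mu_U,t)\le\sqrt2\,t/\sigma_m$.

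Now draw $U$ from the Haar measure. Let $g$ and $g^{(1)},\ldots,g^{(N)}$ be the coefficient vectors of $x^\dag$ and of the training inputs. Let $\Pi$ be the orthogonal projection onto the span of the $g^{(j)}$, which has rank $N$ almost surely. The event $\cA=\{\|g\|\le15\sqrt m\}$ has probability at least $1-15^{-2}$. On $\cA$ let $y^\delta=F(\tau m^{-1/2}\sum_ig_i\varphi_i)$, and otherwise let $y^\delta=y^\dag$. This is admissible by \eqref{eqn:lip} and \eqref{eqn:hidden}.

Replacing $U$ by $U(2\Pi-I)$ preserves the joint law, the training pairs, and the data on $\cA$. It moves $x^\dag$ by the distance $2\tau m^{-1/2}\|(I-\Pi)g\|$. Lemma \ref{lem:gauss}, applied conditionally on $\Pi$, gives
\[
\E[\|\hat x-x^\dag\|]\ge\frac\tau{\sqrt m}\E[\|(I-\Pi)g\|\mathbf 1_\cA]\ge\big(3^{-\frac12}-\tfrac1{15}\big)\tau\sqrt{1-N/m}\ge\tfrac12\tau\sqrt{1-N/m}.
\]
Some fixed $U$ attains at least this average.
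\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
\emph{Upper bounds.} Apply Theorem \ref{thm:affine}(ii) with $m=\lfloor N/2\rfloor-2$ and $t=\max(\delta,(2\sigma_{m+1})^{1+2s})$. Then $2\sigma_{m+1}t^{2s/(1+2s)}\le t$, and so
\[
\E[\varepsilon]\le7\max\big(\delta^{\frac{2s}{1+2s}},(2\sigma_{m+1})^{2s}\big).
\]
Alternatively, take $\theta=\delta^{1/(1+2\nu)}$ and $\Phi(y)=\sum_{\sigma_j>\theta}\sigma_j^{-1}\langle y,\psi_j\rangle\varphi_j$. Then $\varepsilon\le\theta^{2\nu}\|w\|+\delta/\theta$, and so $\E[\varepsilon]\le2\delta^{2\nu/(1+2\nu)}$. In both cases Theorem \ref{thm:conv} and dominated convergence transfer the bound to the iterates as $k\to\infty$.

\emph{Lower bounds.} Below, $c>0$ is a small constant independent of $\delta$ and $N$. We use
\begin{equation}\label{eqn:interp}
\min(\tau,t/\sigma)\le(\tau\sigma^{-2s})^{\frac1{1+2s}}\,t^{\frac{2s}{1+2s}}.
\end{equation}
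First choose $j$ with $\sigma_j\asymp\delta^{1/(1+2s)}$, and let $\mu$ be the law of $\tau g\varphi_j$, with $g\sim\mathcal N(0,1)$ and $\tau=c\sigma_j^{2s}$. Minimizing over a scalar gives $\cE(\mu,t)=(\tau^{-2}+\sigma_j^2t^{-2})^{-1/2}$. By \eqref{eqn:interp} and $s>\nu$, we have $\mu\in\mathcal G(\nu,s)$. Theorem \ref{thm:lower}(i) gives a lower bound of order $\delta^{2s/(1+2s)}$.

Next let $m=2N$ and $l=\lceil\delta^{-1/(a(1+2\nu))}\rceil$, so that $\sigma_l\asymp\delta^{1/(1+2\nu)}$. If $l<m$, then $N^{-2as}$ is at most a constant multiple of $\delta^{2s/(1+2s)}$, and the first bound suffices. If $l\ge m$, use \eqref{eqn:muU} with
\[
\chi_i=\varphi_{l+i}\quad\mbox{and}\quad\tau=c\min(\sigma_m^{2s},\sigma_l^{2\nu}).
\]
For small $c$, condition \eqref{eqn:hidden} holds, and $\E[\|w\|^2]\le2\tau^2\sigma_{2l}^{-4\nu}\le1$. Together with \eqref{eqn:interp}, this gives $\mu_U\in\mathcal G(\nu,s)$. The preceding proof yields a lower bound of order $\tau\asymp\min(N^{-2as},\delta^{2\nu/(1+2\nu)})$. Taking the larger of the two lower bounds completes the proof.
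\end{proof}

\subsection{Convex priors}

\begin{proof}[Proof of Theorem \ref{thm:convex}(ii)]
Let $P=2N$ and $\tau=\sqrt q\,E/11$, and take $Z\in\mathbb R^{m\times P}$ from Lemma \ref{lem:rip}. Choose orthonormal vectors $\chi_1,\ldots,\chi_P$, orthogonal to $\varphi_1,\ldots,\varphi_m$, with $\tau\|K\chi_j\|\le\delta$. For signs $\epsilon_j\in\{-1,1\}$, put
\[
z_j=\tau\sum_{i=1}^mZ_{ij}\varphi_i,\quad M=\aconv\{z_j+\tau\epsilon_j\chi_j:1\le j\le P\},
\]
and let $\mu$ be uniform on the $P$ points $z_j+\tau\epsilon_j\chi_j$.

Any $h\in M-M$ is a combination of these points with a coefficient vector $c$ such that $\|c\|_1\le2$. If $\|Kh\|\le\delta$, then $\sigma_m\tau\|Zc\|\le\|Q_mKh\|\le\delta$. By Lemma \ref{lem:rip} and $\sigma_m>11\delta/E$,
\[
\|h\|\le\tau\|Zc\|+\tau\|c\|\le3\tau\|Zc\|+8\tau/\sqrt q\le3\delta/\sigma_m+8E/11\le E.
\]
Thus $\omega(\delta,M)\le E$ for every choice of the signs.

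Now draw the signs independently and uniformly. If $x^\dag$ is the point with index $J$, let $y^\delta=F(z_J)$, which is admissible by \eqref{eqn:lip}. With probability $(1-1/P)^N\ge\frac12$, the index $J$ does not occur in the training set. On that event, flipping $\epsilon_J$ changes nothing that the method sees, and it moves $x^\dag$ by $2\tau$. So the error is at least $\tau$ with probability at least $\frac14$, and some fixed choice of the signs attains this probability.
\end{proof}

\subsection{Methods without the forward operator}

\begin{proof}[Proof of Proposition \ref{prop:noF}]
Put $r^2=e^{-3}l\varrho_l$. The projection of $Kx$ onto the $l$ leading eigenvectors of its covariance has density at most $(2\pi\varrho_l)^{-l/2}$. A ball of radius $r$ in $\mathbb R^l$ has volume at most $(2\pi er^2/l)^{l/2}$. Hence $\P(\|Kx^\dag-Kx^{(j)}\|\le r)\le e^{-l}\le1/(100N)$ for each $j$.

Take $\phi_0\in C^1(\mathbb R)$ with $\phi_0=0$ on $(-\infty,\frac18]$, $\phi_0=1$ on $[\frac78,\infty)$ and $|\phi_0'|\le2$. For large $\beta$, define
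\[
\phi(y)=\phi_0\Big(-\frac1{\beta r}\ln\sum_{j=1}^Ne^{-\beta\|y-Kx^{(j)}\|}\Big).
\]
Then $\phi$ is $C^1$ and $\Lip(\phi)\le2/r$. It vanishes near the points $Kx^{(j)}$, and it equals $1$ at distance at least $r$ from all of them. For $\|\xi\|\le r/6$, let
\[
F_\xi(x)=\tfrac34\big(Kx+\phi(Kx)\xi\big).
\]
The training pairs do not depend on $\xi$. If $\|a_1\|,\|a_2\|\le\|v\|/3$, then
\[
\langle v+a_1,v+a_2\rangle=\|v+\tfrac12(a_1+a_2)\|^2-\tfrac14\|a_1-a_2\|^2\ge\tfrac13\|v\|^2.
\]
Therefore $F_\xi$ satisfies Assumption \ref{ass:F} with $\gamma=\frac3{16}$ and $L_F=\sqrt n\|K\|$.

Take $\xi$ and $\zeta$ from Lemma \ref{lem:dual} with $t=r/60$. Use $F=F_\xi$ if $\|\xi\|\le r/6$, and $F=F_0$ otherwise. On an event $\cA$ of probability at least $1-\frac2{100}$, we have $\|\xi\|\le r/6$ and $\phi(Kx^\dag)=1$, so that $y^\dag=\frac34(Kx^\dag+\xi)$.

The reflection that fixes $Kx^\dag+\xi$ and reverses $\zeta$ preserves the joint law. The intersection of $\cA$ with its reflection is symmetric, and it has probability at least $1-\frac1{25}$. Lemma \ref{lem:gauss} gives
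\[
\E[\|\hat x-x^\dag\|]\ge\big(3^{-\frac12}-\tfrac15\big)\cE(\mu,r/60)\ge\tfrac1{800}\cE\big(\mu,\sqrt{l\varrho_l}\big).
\]
Since $\xi$ is independent of $x^\dag$, some fixed $F$ attains this average.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Under Assumptions \ref{ass:F} and \ref{ass:data}, a suitably trained surrogate lets data-driven SGD reach the accuracy permitted by an unknown Gaussian or convex prior, from any initial guess and without early stopping. The number of samples needed is governed by the number of singular values above the noise-to-error ratio. The dependence is linear for priors described by Hilbert norms and exponential for general convex priors.

Several limitations remain. The noise level and the operator $K$ must be known, and the statements on Gaussian priors need the nonlinearity condition on the whole space. For fixed $N$, the trained decoder alone need not give convergence as $\delta\to0$, and Corollary \ref{cor:rate} then switches to the classical decoder. The construction for convex priors is not computationally efficient, and its trade-off between sample size and loss factor leaves a gap of $\ln\kappa$ in the exponent.

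\appendix
\section{Auxiliary estimates}\label{app}

\begin{lemma}\label{lem:gauss}
For a centered Gaussian vector $\zeta$ in a separable Hilbert space and any event $\cA$,
\[
\E[\|\zeta\|\mathbf 1_\cA]\ge\big(3^{-\frac12}-\P(\cA^c)^{\frac12}\big)\E[\|\zeta\|^2]^{\frac12}.
\]
\end{lemma}
\begin{proof}
We have $\E[\|\zeta\|^4]\le3\E[\|\zeta\|^2]^2$. H\"older's inequality $\E[\|\zeta\|^2]\le\E[\|\zeta\|]^{2/3}\E[\|\zeta\|^4]^{1/3}$ then gives $\E[\|\zeta\|]\ge3^{-1/2}\E[\|\zeta\|^2]^{1/2}$. The contribution of $\cA^c$ is bounded by the Cauchy--Schwarz inequality.
\end{proof}

The next lemma constructs a least favorable noise, as in robust linear filtering \cite{VP}. We use Sion's theorem \cite{Sion} in the following form. Let $\mathcal S$ and $\mathcal R$ be convex subsets of topological vector spaces, with $\mathcal S$ compact. If $L$ is continuous and concave on $\mathcal S$, and continuous and convex on $\mathcal R$, then $\max_{\mathcal S}\inf_{\mathcal R}L=\inf_{\mathcal R}\max_{\mathcal S}L$.

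\begin{lemma}\label{lem:dual}
Let $x\sim\mu$ be Gaussian and $t>0$. There is a centered Gaussian vector $\xi$ in $Y^n$, independent of $x$ and with $\E[\|\xi\|^2]\le t^2$, with the following property. For $\bar x=\E[x\mid Kx+\xi]$, the vector $\zeta=x-\bar x$ is centered Gaussian and independent of $Kx+\xi$, and
\[
\E[\|\zeta\|^2]\ge\cE(\mu,t)^2\quad\mbox{and}\quad\E[\|K\zeta\|^2]\le t^2.
\]
\end{lemma}
\begin{proof}
We may assume that $x$ is centered. Let $\mathcal S$ be the set of positive semidefinite operators $\Lambda$ on $Y^n$ with $\tr\Lambda\le t^2$. It is convex and weak$^*$ compact in the dual of the compact operators. Let $\mathcal R$ be the space of bounded finite-rank operators from $Y^n$ to $X$, with the operator norm. The function
\[
L(R,\Lambda)=\E[\|x-RKx\|^2]+\tr(R^*R\Lambda)
\]
satisfies the hypotheses of Sion's theorem, and $\max_\Lambda\tr(R^*R\Lambda)=t^2\|R\|^2$. Hence some $\Lambda\in\mathcal S$ has $L(R,\Lambda)\ge\cE(\mu,t)^2$ for all $R\in\mathcal R$. Let $\xi\sim\mathcal N(0,\Lambda)$ be independent of $x$.

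The conditional expectation of $x$ given the first $j$ coordinates of $Kx+\xi$ equals $R_j(Kx+\xi)$ for some $R_j\in\mathcal R$. It converges to $\bar x$ in mean square as $j\to\infty$. So $\E[\|\zeta\|^2]=\lim_jL(R_j,\Lambda)\ge\cE(\mu,t)^2$. The vectors $\zeta$ and $Kx+\xi$ are jointly Gaussian and uncorrelated, hence independent. Finally, $K\bar x$ is the best mean square predictor of $Kx$ from $Kx+\xi$, which gives $\E[\|K\zeta\|^2]\le\E[\|\xi\|^2]\le t^2$.
\end{proof}

The following count uses Alon's rank argument for perturbed identity matrices \cite{Alon}. A related tensor power argument is used in \cite{Barvinok} to approximate convex bodies by polytopes.

\begin{lemma}\label{lem:alon}
Let $D=\binom{m+p-1}p$ and $\kappa=(2D)^{1/(2p)}$. For any finite family $(z_j)$ in $\mathbb R^m$, at most $2D$ indices $i$ satisfy $z_i\notin\kappa\aconv(\{0\}\cup\{z_j:j\ne i\})$.
\end{lemma}
\begin{proof}
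Suppose that there are $P$ such indices. For each of them, separation gives a vector $u_i$ with $\langle u_i,z_i\rangle=1$ and $|\langle u_i,z_j\rangle|\le1/\kappa$ for $j\ne i$. The $P\times P$ matrix $A_{ij}=\langle u_i,z_j\rangle^p$ has rank at most $D$, the dimension of the space of homogeneous polynomials of degree $p$ in $m$ variables. Therefore
\[
P^2=(\tr A)^2\le D\sum_{i,j}A_{ij}^2\le D\big(P+P^2\kappa^{-2p}\big)=DP+P^2/2.\qedhere
\]
\end{proof}

The last lemma is a standard consequence of the restricted isometry property.

\begin{lemma}\label{lem:rip}
There is an absolute constant $C_0$ with the following property. If $1\le q\le P$ and $m\ge C_0q\ln(eP/q)$, then some $Z\in\mathbb R^{m\times P}$ satisfies $\|c\|\le2\|Zc\|+4\|c\|_1/\sqrt q$ for all $c\in\mathbb R^P$.
\end{lemma}
\begin{proof}
By \cite[Theorem 9.2]{FR}, for a suitable $C_0$ there is a $Z$ with $\frac12\|c\|\le\|Zc\|\le\frac32\|c\|$ for all $c$ with at most $q$ nonzero entries. Split a general $c$ into blocks $c_0,c_1,\ldots$ of at most $q$ entries, in decreasing order of modulus, with all blocks but the last full. Then $\sum_{j\ge1}\|c_j\|\le\|c\|_1/\sqrt q$ and $\frac12\|c_0\|\le\|Zc\|+\frac32\sum_{j\ge1}\|c_j\|$. The claim follows from the triangle inequality.
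\end{proof}

\end{document}
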